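\documentclass[12pt]{article}
\usepackage[left=2cm,top=2cm,right=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{\mathsf{E}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\feop}{\hfill\rule{1.5mm}{1.5mm}\par\medskip}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Ba}{\mathbf{a}}
\newcommand{\Bb}{\mathbf{b}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\Bd}{\mathbf{d}}
\newcommand{\Be}{\mathbf{e}}
\newcommand{\Bg}{\mathbf{g}}
\newcommand{\Bk}{\mathbf{k}}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\Bz}{\mathbf{z}}
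\newcommand{\GLm}{\boldsymbol{\Lambda}}
\newcommand{\GSg}{\boldsymbol{\Sigma}}
\newcommand{\gal}{\boldsymbol{\alpha}}
\newcommand{\get}{\boldsymbol{\eta}}
\newcommand{\gth}{\boldsymbol{\theta}}
\newcommand{\vth}{\boldsymbol{\vartheta}}
\newcommand{\gup}{\boldsymbol{\upsilon}}
\newcommand{\gph}{\boldsymbol{\phi}}
\newcommand{\gxi}{\boldsymbol{\xi}}
\newcommand{\vep}{\boldsymbol{\varepsilon}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asm}{Assumption}
\newtheorem{paRem}{Remark}
\newenvironment{Rem}{\begin{paRem}\rm}{\end{paRem}}

\begin{document}

\title{A short derivation of the Gaussian information matrix\\
of a Wiener model and its determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the formulae of Mahata and Schoukens for the
information matrix of a Wiener model and for its determinant. The model
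consists of a stable rational filter of any order and a polynomial of any
degree, whose coefficients obey one linear normalization. The input is
stationary Gaussian with any mean, and the filter output has positive
variance. We split the gradient of the model into two orthogonal terms.
The second moment of this splitting is the formula for the matrix. One row
operation makes the splitting block triangular, and this gives the
determinant with no Schur complement and no distinction of cases.

\medskip
\noindent
{\bf Keywords:} Wiener model, Information matrix, Gaussian regression,
Triangular factorization.
\end{abstract}

\section{Introduction}

In this paper we simplify the proofs of the two theorems of Mahata and
Schoukens \cite{MS15}. Both concern a Wiener model made of a stable
rational filter and a polynomial, driven by a stationary Gaussian input.
The first expresses the information matrix $\bJ$ through the mean and the
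covariance matrix $\GSg$ of a finite dimensional state vector. The second
shows that $\det(\bJ)$ is $\det(\GSg)$ times a factor which depends on the
input only through the mean and the variance of the filter output. This
variance must be positive for either formula to be defined.

The interest of these formulae comes from experiment design, where
$\det(\bJ)$ is the D-optimality criterion. Earlier studies, such as
\cite{DGS13,GCS12}, treat filters with a finite impulse response. The later
analysis in \cite{WL18} admits process noise and gives approximate
expressions. The results of \cite{MS15} are applied to input design in the
companion article \cite{MSD16}. We have not had access to the text of that
article, so our comparisons are with the proofs in \cite{MS15}, which are
the simplest known to us. There the first theorem is obtained by choosing
a basis of the orthogonal complement of a certain vector, computing $\bJ$
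in the new coordinates, inverting the change of coordinates, and
eliminating the basis. The second theorem is deduced from the first
through a Schur complement. That calculation takes three lemmas. It uses a
Cholesky factor, a projection formula, and separate rank one and rank two
determinant updates, according to whether an auxiliary number vanishes.

We work with the gradient of the model, and take moments only at the end.
Regressing the state on the filter output gives one identity for the
gradient, equation \eqref{SPLIT} below, whose second moment is the first
theorem in its final form. For the second theorem we observe that the
gradient and the centered state have block triangular representations
involving the same residual vector. The determinant contributed by this
residual is common to $\det(\bJ)$ and $\det(\GSg)$, and never has to be
evaluated.

The probabilistic ingredient is the same as in \cite{MS15}: uncorrelated,
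jointly Gaussian variables are independent. Its use in regression form is
classical for nonlinear systems with Gaussian inputs, see Brillinger
\cite{Bri77,Bri83}. A related calculation gives the information matrix of
logistic regression with Gaussian covariates \cite[Appendix~A]{SC18}. The
state space realization in Lemma \ref{LEM}, and the device of making the
filter output a coordinate, are taken from \cite{MS15}. Our contribution
is the shorter route to the two formulae. No result of \cite{MS15} is
assumed.

\section{The information matrix and its determinant}

Section \ref{MODEL} describes the model and its normalization. Section
\ref{RESULTS} states the results, and the appendices prove them. To make
comparison easy we keep most of the notation of \cite{MS15}.

\subsection{Model parameterization and normalization}
\label{MODEL}

Let $q^{-1}$ be the unit delay. The model maps the input $u$ to the output
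$\wp\{w(t)\}$, where
\[
w(t)=G(q)u(t),\qquad
G(q)=\frac{g_0+g_1q^{-1}+\cdots+g_nq^{-n}}{1+a_1q^{-1}+\cdots+a_nq^{-n}},
\qquad
\wp(w)=\sum_{k=0}^m\alpha_kw^k .
\]
Write $\Ba=[\,a_1\ \cdots\ a_n\,]\tp$, $\Bg=[\,g_1\ \cdots\ g_n\,]\tp$,
$\gth=[\,\Ba\tp\ \ \Bg\tp\ \ g_0\,]\tp$ and
$\bar{\gal}=[\,\alpha_0\ \cdots\ \alpha_m\,]\tp$. A gain can be moved from
$G$ into $\wp$ without affecting the output, so a normalization is needed.

\begin{Asm}
\label{ASM_NORM}
The coefficients satisfy $\gup\tp\bar{\gal}=1$, where
$\gup=[\,\upsilon_0\ \cdots\ \upsilon_m\,]\tp$ is given and
$\upsilon_\ell\neq0$ for a given $\ell\in\{1,\ldots,m\}$.
\end{Asm}

List the indices other than $\ell$ in any order as $i_1,\ldots,i_m$. The
free parameters are $\gal=[\,\alpha_{i_1}\ \cdots\ \alpha_{i_m}\,]\tp$ and
$\gth$, and we put $\vth=[\,\gal\tp\ \ \gth\tp\,]\tp$. Let
$\Be_0,\ldots,\Be_m$ be the standard basis of $\mathbb{R}^{m+1}$. Solving
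the constraint for $\alpha_\ell$ gives
\begin{equation}
\bar{\gal}=\bL_1\tp\gal+\Be_\ell/\upsilon_\ell ,
\label{AFFINE}
\end{equation}
where $\bL_1$ is the $m\times(m+1)$ matrix whose $k$th row is
$\Be_{i_k}\tp-(\upsilon_{i_k}/\upsilon_\ell)\Be_\ell\tp$. This is the
matrix $\mathbf{LP}$ of \cite{MS15}. Its $m$ rows are linearly independent
and orthogonal to $\gup$, so they form a basis of $\gup^{\perp}$.

The information matrix is
\[
\bJ=\Ex\{\Bv_t\Bv_t\tp\},\qquad
\Bv_t=\frac{\partial\,\wp\{w(t)\}}{\partial\vth}.
\]
Here and below, all quantities are evaluated at the true parameter values.

\subsection{Main results}
\label{RESULTS}

\begin{Asm}
\label{ASM_STABLE}
All roots of $z^n+a_1z^{n-1}+\cdots+a_n$ lie in the open unit disc.
\end{Asm}

\begin{Asm}
\label{ASM_GAUSS}
The input $u$ is a stationary Gaussian process, and $w(t)$ has positive
variance.
\end{Asm}

Define $\Bz(t)=[\,1\ \ w(t)\ \cdots\ w(t)^m\,]\tp$ and
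\[
\bL_2=\begin{bmatrix}\gal_1\tp\\ \gal_2\tp\end{bmatrix}
=\begin{bmatrix}
0&\alpha_1&2\alpha_2&\cdots&m\alpha_m\\
\alpha_1&2\alpha_2&\cdots&m\alpha_m&0
\end{bmatrix}.
\]
The slope $s(t)=\wp'\{w(t)\}$ of the nonlinearity then satisfies
\begin{equation}
w(t)s(t)=\gal_1\tp\Bz(t),\qquad s(t)=\gal_2\tp\Bz(t).
\label{SLOPE}
\end{equation}
Let $\bA_1$ be the $n\times n$ companion matrix with first row $-\Ba\tp$,
ones on the subdiagonal and zeros elsewhere. Put
$\Bb_1=[\,1\ 0\ \cdots\ 0\,]\tp\in\mathbb{R}^n$ and, with blocks of sizes
$n$, $n$ and $1$,
\[
\bar{\bA}=\begin{bmatrix}
\bA_1&-\Bb_1(\Bg-g_0\Ba)\tp&0\\ 0&\bA_1&\Bb_1\\ 0&0&0
\end{bmatrix},\quad
\bar{\bC}=\begin{bmatrix}
\bI&-g_0\bI&0\\ 0&\bI&0\\ 0&-\Ba\tp&1
\end{bmatrix},\quad
\Bb=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad
\Bc=\begin{bmatrix}0\\ \Bg\\ g_0\end{bmatrix}.
\]

\begin{Lem}
\label{LEM}
Let Assumptions \ref{ASM_NORM}--\ref{ASM_GAUSS} hold, and put
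$\bA=\bar{\bC}\bar{\bA}\bar{\bC}^{-1}$. The recursion
$\Bx(t)=\bA\Bx(t-1)+\Bb u(t)$ has a unique stationary solution. This
solution is Gaussian, and
\begin{equation}
w(t)=\Bc\tp\Bx(t),\qquad
\Bv_t=\begin{bmatrix}\bL_1\Bz(t)\\ s(t)\Bx(t)\end{bmatrix}.
\label{GRADIENT}
\end{equation}
\end{Lem}

\noindent{\bf Proof:} See Appendix \ref{APP_LEM}. \feop

From now on we fix $t$ and omit it. Let $\get$ and $\GSg$ be the mean and
the covariance matrix of $\Bx$. Then $w$ has mean $\gamma=\Bc\tp\get$ and
variance $\sigma=\Bc\tp\GSg\Bc>0$. Put
\[
\GLm=\Ex\{\Bz\Bz\tp\},\qquad \beta=\Ex\{s^2\}=\gal_2\tp\GLm\gal_2 .
\]
The entries of $\GLm$ are moments of $w$, so they depend only on $\gamma$
and $\sigma$. Since $w$ has a density, no nonzero polynomial in $w$
vanishes almost surely. Hence $\GLm$ is positive definite.

The next two statements are Theorems 1 and 2 of \cite{MS15}.

\begin{Thm}
\label{THM_1}
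Let Assumptions \ref{ASM_NORM}--\ref{ASM_GAUSS} hold, and put
\[
\bF=[\,\GSg\Bc\ \ \get\,],\qquad
\bQ=\begin{bmatrix}1/\sigma&-\gamma/\sigma\\0&1\end{bmatrix},\qquad
\bH=\begin{bmatrix}\beta\sigma&0\\0&0\end{bmatrix}.
\]
The blocks of the symmetric matrix $\bJ$ corresponding to the partition of
$\vth$ into $\gal$ and $\gth$ are
\begin{align*}
\bJ_{11}&=\bL_1\GLm\bL_1\tp,\\
\bJ_{21}&=\bF\bQ\bL_2\GLm\bL_1\tp,\\
\bJ_{22}&=\bF\bQ(\bL_2\GLm\bL_2\tp-\bH)\bQ\tp\bF\tp+\beta\GSg .
\end{align*}
\end{Thm}

\noindent{\bf Proof:} See Appendix \ref{APP_THM1}. \feop

\begin{Thm}
\label{THM_2}
Let Assumptions \ref{ASM_NORM}--\ref{ASM_GAUSS} hold, and put
$r_1=\gal_1\tp\gup\,(\gup\tp\GLm^{-1}\gup)^{-1/2}$. Then
\[
\det(\bJ)=\frac{\beta^{2n}r_1^2}{\sigma}\det(\bJ_{11})\det(\GSg).
\]
\end{Thm}

\noindent{\bf Proof:} See Appendix \ref{APP_THM2}. \feop

\begin{Rem}
In \cite{MS15} the realization of $G$ is assumed minimal, and the proofs
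use the positive definiteness of $\GSg$. We need neither property. The
condition $\sigma>0$ is implicit in the original statements, both of which
divide by $\sigma$.
\end{Rem}

\begin{Rem}
The proofs of the theorems use the filter only through \eqref{GRADIENT}
and the fact that $\Bx$ is Gaussian. They therefore cover the finite
impulse response model, where $\Ba=0$ is not estimated. One deletes the
first $n$ entries of $\Bx$ and $\Bc$. The exponent $2n$, which is the
dimension of $\Bx$ less one, becomes $n$.
\end{Rem}

The proof of Theorem \ref{THM_2} can be combined with the classical value
of the Gaussian moment determinant (see \cite{Lin89} for determinants of
this kind). This removes $\GLm^{-1}$ and $\det(\bJ_{11})$ from the formula.

\begin{Cor}
\label{COR}
Under Assumptions \ref{ASM_NORM}--\ref{ASM_GAUSS},
\[
\det(\bJ)=\Bigl(\prod_{k=1}^m k!\Bigr)
\Bigl(\frac{\gal_1\tp\gup}{\upsilon_\ell}\Bigr)^{2}
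\sigma^{m(m+1)/2-1}\,\beta^{2n}\det(\GSg).
\]
In particular, $\bJ$ is nonsingular if and only if $\GSg$ is nonsingular
and $\gal_1\tp\gup\neq0$.
\end{Cor}

\noindent{\bf Proof:} See Appendix \ref{APP_COR}. \feop

\section{Conclusions}

We have derived both formulae of \cite{MS15} from the regression of the
state on the filter output. The derivation also explains the form of the
determinant. After one row operation, $m+1$ components of the gradient are
polynomials in $w$, and they contribute $r_1^2\det(\bJ_{11})$. Up to
polynomials in $w$ of degree at most $m$, the other $2n$ components are
regression residuals multiplied by the slope of the nonlinearity. They
contribute $\beta^{2n}\det(\GSg)/\sigma$.

\appendix

\section{Proof of Lemma \ref{LEM}}
\label{APP_LEM}

By Assumption \ref{ASM_STABLE}, the eigenvalues of $\bA_1$, and hence those
of $\bar{\bA}$ and $\bA$, lie in the open unit disc. The unique stationary
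solution is therefore $\Bx(t)=\sum_{k\geq0}\bA^k\Bb\,u(t-k)$, which is
Gaussian. Stability also allows us to differentiate $w=Gu$ term by term,
since the impulse response and its derivatives decay geometrically,
locally uniformly in $\gth$.

Let $D$ be the denominator of $G$, and put
$\gph=[\,q^{-1}\ \cdots\ q^{-n}\,]\tp/D$. Then $1/D=1-\Ba\tp\gph$. This is
the first row of the identity $q\gph=\bA_1\gph+\Bb_1$, whose other rows
read $q\phi_k=\phi_{k-1}$. Moreover,
\begin{equation}
G=\Bg\tp\gph+g_0/D=g_0+(\Bg-g_0\Ba)\tp\gph .
\label{G_PHI}
\end{equation}
Put $\gxi_2=\gph u$, $\gxi_1=-\gph\,(\Bg-g_0\Ba)\tp\gxi_2$ and
$\gxi=[\,\gxi_1\tp\ \ \gxi_2\tp\ \ u\,]\tp$. The identity for $q\gph$ gives
$\gxi(t)=\bar{\bA}\gxi(t-1)+\Bb u(t)$. Differentiating the quotient $G$
and using \eqref{G_PHI}, we get
\[
\frac{\partial w}{\partial\gth}
=\begin{bmatrix}-\gph Gu\\ \gph u\\ D^{-1}u\end{bmatrix}
=\begin{bmatrix}\gxi_1-g_0\gxi_2\\ \gxi_2\\ u-\Ba\tp\gxi_2\end{bmatrix}
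=\bar{\bC}\gxi .
\]
Since $\bar{\bC}\Bb=\Bb$, the stationary process $\bar{\bC}\gxi$ solves the
recursion for $\Bx$. Thus $\partial w/\partial\gth=\Bx$, and the first
equality in \eqref{G_PHI} gives $w=\Bc\tp\Bx$. Finally, the gradient of
$\wp(w)=\bar{\gal}\tp\Bz$ with respect to $\gal$ is $\bL_1\Bz$ by
\eqref{AFFINE}, and its gradient with respect to $\gth$ is $s\Bx$ by the
chain rule. \feop

\section{Proof of Theorem \ref{THM_1}}
\label{APP_THM1}

Put $\Bd=\GSg\Bc/\sigma$, so that $\bF\bQ=[\,\Bd\ \ \get-\gamma\Bd\,]$.
Define the residual $\vep$ by
\begin{equation}
\Bx=\get+\Bd(w-\gamma)+\vep
=\bF\bQ\begin{bmatrix}w\\1\end{bmatrix}+\vep .
\label{REGRESSION}
\end{equation}
It has mean zero, it is jointly Gaussian with $w$, and
$\Ex\{\vep(w-\gamma)\}=\GSg\Bc-\sigma\Bd=0$. Hence $\vep$ is independent
of $w$, and its covariance matrix is $\bS=\GSg-\sigma\Bd\Bd\tp$. Multiply
\eqref{REGRESSION} by $s$. By \eqref{SLOPE} and \eqref{GRADIENT},
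\begin{equation}
\Bv=\begin{bmatrix}\bL_1\\ \bF\bQ\bL_2\end{bmatrix}\Bz
+\begin{bmatrix}0\\ s\vep\end{bmatrix}.
\label{SPLIT}
\end{equation}
Since $s$ and $\Bz$ are functions of $w$, independence gives
\begin{equation}
\Ex\{s\vep\Bz\tp\}=0,\qquad \Ex\{s^2\vep\vep\tp\}=\beta\bS .
\label{ORTHOGONAL}
\end{equation}
Therefore
\[
\bJ=\begin{bmatrix}\bL_1\\ \bF\bQ\bL_2\end{bmatrix}\GLm
\begin{bmatrix}\bL_1\\ \bF\bQ\bL_2\end{bmatrix}\tp
+\begin{bmatrix}0&0\\0&\beta\GSg-\beta\sigma\Bd\Bd\tp\end{bmatrix}.
\]
This is the theorem, because
$\beta\sigma\Bd\Bd\tp=\bF\bQ\bH\bQ\tp\bF\tp$. \feop

\section{Proof of Theorem \ref{THM_2}}
\label{APP_THM2}

As $\sigma>0$, some entry $c_j$ of $\Bc$ is nonzero. Let $\bR$ be the
identity matrix of order $2n+1$ with its $j$th row deleted, and form the
square matrices
\[
\bT=\begin{bmatrix}\Bc\tp\\ \bR\end{bmatrix},\qquad
\bK=\begin{bmatrix}\bL_1\\ \gal_1\tp\end{bmatrix}.
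\]
Then $\det(\bT)=\pm c_j$. Since $\Bc\tp(s\Bx)=ws=\gal_1\tp\Bz$, equations
\eqref{SPLIT} and \eqref{REGRESSION} give
\[
\begin{bmatrix}\bI&0\\0&\bT\end{bmatrix}\Bv
=\begin{bmatrix}\bK&0\\ \bR\bF\bQ\bL_2&\bI\end{bmatrix}
\begin{bmatrix}\Bz\\ s\bR\vep\end{bmatrix},
\qquad
\bT(\Bx-\get)
=\begin{bmatrix}1&0\\ \bR\Bd&\bI\end{bmatrix}
\begin{bmatrix}w-\gamma\\ \bR\vep\end{bmatrix}.
\]
By \eqref{ORTHOGONAL} and the independence of $w$ and $\vep$, the last
factors in these two identities have second moment matrices
$\diag(\GLm,\beta\bR\bS\bR\tp)$ and $\diag(\sigma,\bR\bS\bR\tp)$. Taking
second moments and then determinants, we obtain
\[
c_j^2\det(\bJ)=\det(\bK\GLm\bK\tp)\,\beta^{2n}\det(\bR\bS\bR\tp),
\qquad
c_j^2\det(\GSg)=\sigma\det(\bR\bS\bR\tp).
\]
Substituting the second equation in the first gives
\begin{equation}
\det(\bJ)=\frac{\beta^{2n}}{\sigma}\det(\bK\GLm\bK\tp)\det(\GSg).
\label{DET}
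\end{equation}

The rows of $\bL_1$ span $\gup^{\perp}$. Hence $\det(\bK)$, and with it
$\det(\bK\GLm\bK\tp)$, is unchanged when the last row of $\bK$ is replaced
by any $\Bk\tp$ with $\Bk\tp\gup=\gal_1\tp\gup$. Choose
\[
\Bk=\frac{\gal_1\tp\gup}{\gup\tp\GLm^{-1}\gup}\,\GLm^{-1}\gup .
\]
Then $\bL_1\GLm\Bk=0$ and $\Bk\tp\GLm\Bk=r_1^2$, so the replacement turns
$\bK\GLm\bK\tp$ into $\diag(\bJ_{11},r_1^2)$. Thus
$\det(\bK\GLm\bK\tp)=r_1^2\det(\bJ_{11})$, and \eqref{DET} is the theorem.
\feop

\section{Proof of Corollary \ref{COR}}
\label{APP_COR}

In the last step of Appendix \ref{APP_THM2}, choose instead
$\Bk=(\gal_1\tp\gup/\upsilon_\ell)\Be_\ell$. With its columns in the order
$i_1,\ldots,i_m,\ell$, the modified $\bK$ is upper triangular with diagonal
entries $1,\ldots,1,\gal_1\tp\gup/\upsilon_\ell$. Hence
$\det(\bK)=\pm\gal_1\tp\gup/\upsilon_\ell$.

The monic Hermite polynomials $\mathrm{He}_k$ are orthogonal for the
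standard normal law, with squared norms $k!$ \cite[Section 18.3]{NIST}. So
the polynomials $\sigma^{k/2}\mathrm{He}_k\{(w-\gamma)/\sqrt{\sigma}\}$,
$k=0,\ldots,m$, are monic in $w$ and orthogonal, with second moments
$k!\,\sigma^k$. They are obtained from $\Bz$ by a triangular matrix with
unit diagonal, whence $\det(\GLm)=\prod_{k=0}^m k!\,\sigma^k$. Inserting
$\det(\bK)$ and $\det(\GLm)$ in \eqref{DET} proves the formula.

If $\gal_1\tp\gup\neq0$, then $\gal_2\neq0$ and so
$\beta=\gal_2\tp\GLm\gal_2>0$. The criterion for nonsingularity follows.
\feop

\end{document}
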